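# Privacy, Forward Passes and Intrinsic Dimension: An Equivalence for Convex Lipschitz Fine-tuning in Unknown Orientation

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-AggZO (Bao et al., 2025) fine-tunes a model privately from forward passes alone, and in experiments it is as accurate as private backpropagation. Existing theory gives sufficient conditions under which either kind of method escapes the model dimension. It does not say what is necessary, or whether another private algorithm could do much better.

We study these questions for algorithms that do not know how the problem is oriented in parameter space. Let $m$ be the *intrinsic dimension* of a target set of models: the smallest dimension at which a random subspace meets it with probability $1/2$. For arbitrary losses, a $\rho$-zCDP algorithm with $n$ records can reach the target only if $m=O(1+n^2\rho)$, and a forward-only algorithm must evaluate at least $m-1$ models. The first bound rests on a geometric theorem: a random subspace of dimension $O(1+\mu)$ is likely to meet any given set of Gaussian measure $e^{-\mu}$.

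Conversely, for convex $G$-Lipschitz losses, tuned full-batch DP-AggZO with averaging comes within $O(GR\sqrt m/(n\sqrt\rho))$ of any attainable level of the empirical loss, where $R$ is the distance to that level. We also determine the $(\varepsilon,\delta)$-DP minimax excess empirical loss of every class of such losses that is closed under rigid motions and contains the linear losses. DP-AggZO attains it up to an absolute constant. This holds for $\varepsilon\le1$ and $\delta\le n^{-4}$, unless the excess loss over a ball of radius $R$ is already $O(GR\log(1/\delta)/(n\varepsilon))$.

## 1 Introduction

Large pre-trained models are often fine-tuned on sensitive records, and differential privacy (DP) is the standard protection for those records. The usual algorithm, DPSGD [1], clips each record's gradient and adds Gaussian noise to the sum. In the worst case, private convex optimization of $d$ parameters needs about $\sqrt d$ records [8]. In practice, a few thousand records can suffice for billions of parameters [7].

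Zeroth-order optimization shows a similar gap. It replaces backpropagation by loss evaluations along random directions, which saves memory. In the worst case it needs at least about $d$ evaluations, yet it fine-tunes language models with far fewer [25].

Bao et al. [7] combine the two in *DP-AggZO*, which evaluates each record along $K$ directions and clips the $K$ values jointly. It matches, and sometimes exceeds, the accuracy of DP-AdamW. Their analysis, like that of DPZero [31], assumes a Hessian of low effective rank.

Such an assumption shows that one algorithm works on one family of problems. It leaves the central question open: *does a private learner lose anything by giving up gradients?*

### 1.1 Our Contribution

We show that both gaps are controlled by the intrinsic dimension $m$ of Li et al. [22], a quantity that has been measured for language models [3]. Our lower bounds concern algorithms that must work when the parameter space is randomly rotated.

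**Necessity, for arbitrary losses (Theorem 2).** Reaching a target under $\rho$-zCDP requires $m=O(1+n^2\rho)$. Reaching it by evaluating $Q$ models requires $m\le Q+1$. Both bounds hold for each individual problem, with no convexity or continuity assumption. The target may be, for example, the set of networks with 90% test accuracy.

**Sufficiency, for convex Lipschitz losses (Theorem 3).** Suitably tuned, full-batch DP-AggZO with averaging achieves the classical rate $GR\sqrt d/(n\sqrt\rho)$ with $d$ replaced by $m$. It needs no smoothness and no low-rank structure. Hence any such problem that one can solve under zCDP can be solved by forward passes, and conversely. The conversion loses a factor polynomial in $GR/\alpha$ at accuracy $\alpha$, and nothing that depends on $d$.

**Optimality, for symmetric classes (Theorem 4).** Consider any class of convex Lipschitz losses that is closed under rigid motions and contains the linear losses. In the parameter range stated in the abstract, no $(\varepsilon,\delta)$-DP algorithm improves on the worst-case excess empirical loss of DP-AggZO by more than an absolute constant. The competitor may use gradients, Hessians and unlimited computation.

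## 2 Preliminaries

**Notations.** We identify a record with its loss $f_i:\mathbb R^d\to\mathbb R$. A dataset is $\mathcal D=(f_1,\dots,f_n)$, and $F=\frac1n\sum_i f_i$. The pre-trained model is the origin. We write $Z\sim\mathcal N(0,I_d)$, and $\gamma$ for its law. The letter $C$ denotes absolute constants, which we do not optimize.

### 2.1 Differential Privacy

The size $n$ is public, and neighboring datasets differ by replacing one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal D)\in O]\le e^\varepsilon\Pr[\mathcal A(\mathcal D')\in O]+\delta$ for all neighbors and all events $O$. If two datasets differ in $b$ records and $H$ takes values in $[0,1]$, this implies

$$\mathbb E H(\mathcal A(\mathcal D))\le e^{b\varepsilon}\big(\mathbb E H(\mathcal A(\mathcal D'))+b\delta\big).\tag{1}$$

An algorithm is $\rho$-zCDP (zero-concentrated DP) if, for every order $a>1$, the Rényi divergence between its outputs on neighbors is at most $a\rho$. We use the following facts from [10].

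- Gaussian noise of standard deviation $s$ on a function of sensitivity $\Delta$ gives $\rho=\Delta^2/(2s^2)$. Budgets add under composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
- The outputs on *any* two datasets of size $n$ have KL divergence at most $n^2\rho$.

Throughout, $N=n\sqrt\rho$.

### 2.2 Zeroth-order Fine-tuning

A *forward-only algorithm with $Q$ evaluations* adaptively chooses $Q$ models. For each, it learns the exact loss of every record. It then outputs an arbitrary model.

## 3 Problem Definition

**Problem.** A *target* is a nonempty Borel set $\mathcal S\subseteq\mathbb R^d$ of acceptable models. The main example is a sublevel set $\mathcal S_\ell=\{\theta:F(\theta)\le\ell\}$.

**Definition 1 (Intrinsic dimension, after [22]).** $m(\mathcal S)$ is the least $k\ge0$ such that the span of $k$ independent standard Gaussian vectors meets $\mathcal S$ with probability at least $1/2$.

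A lower bound for a single problem must rule out algorithms that have the answer built in. We do so by hiding the orientation.

**Definition 2 (Unknown orientation).** Let $U$ be a uniformly random orthogonal matrix, and let $\mathcal D^U$ consist of the losses $f_i(U^\top\cdot)$. An algorithm *reaches $\mathcal S$ in unknown orientation* if its output $\hat\theta$ on $\mathcal D^U$ satisfies $U^\top\hat\theta\in\mathcal S$ with probability at least $1/2$, over $U$ and its own randomness.

**Motivation.** DPSGD, DPZero and DP-AggZO commute with rotations. For them, Definition 2 is the same as reaching $\mathcal S$ on $\mathcal D$ itself. Methods that exploit coordinates or public data, such as DP-AdamW, LoRA or [14], are constrained by our instance-wise bounds only on the rotated problem.

## 4 Motivation and Idea

All proofs are in Appendix A.

### 4.1 From Privacy to Random Subspaces

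A $\rho$-zCDP algorithm learns at most $n^2\rho$ nats about $U$. If it succeeds, a random direction must therefore point into the target with probability at least $e^{-O(1+n^2\rho)}$.

**Challenge.** Trying independent directions would take exponentially many attempts. The span of $k$ directions contains exponentially many candidates, but they are correlated. A plain second-moment argument needs $k$ of order $\mu^2$ for a set of measure $e^{-\mu}$. We obtain the linear bound.

**Theorem 1 (Hitting a set).** *Let $Z_1,Z_2,\dots$ be independent copies of $Z$. For a closed set $A\subseteq\mathbb R^d$, let $\tau_A$ be the least $k$ such that $\sum_{j\le k}w_jZ_j\in A$ for some unit vector $w\in\mathbb R^k$. Then*

$$\mathbb E\,\tau_A\le C\big(1+\log(1/\gamma(A))\big).$$

Halfspaces show that this order is optimal. The proof writes a Gaussian vector as a combination of two independent ones. If the first can substantially raise the chance of landing in $A$, we find the two in turn by recursion. Otherwise a large part of $A$ has weak correlations, and the second moment suffices.

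### 4.2 From Random Subspaces to Noise Tolerance

For convex targets, a small intrinsic dimension means that noise does not move the starting point much farther from the target.

**Lemma 1.** *Let $\mathcal S$ be closed and convex, with $R=\operatorname{dist}(0,\mathcal S)>0$. If $\sigma\le R/(6\sqrt{m(\mathcal S)})$, then $\mathbb E\operatorname{dist}(\sigma Z,\mathcal S)\le3R$.*

The norm of $\sigma Z$ is about $\sigma\sqrt d$, which may be far larger than $R$.

### 4.3 Idea: Choosing the Comparator after the Noise

The usual analysis of noisy SGD compares the iterates with a fixed solution, and pays for the noise in all $d$ coordinates. We choose the solution after the run, close to the accumulated noise. Future noise is uncorrelated with past gradients, so this choice adds only a scalar martingale term.

The run is then about as good as noiseless descent started from the accumulated noise. By Lemma 1, that starting point is within $O(R)$ of the target.

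## 5 The Equivalence

### 5.1 Algorithm

Algorithm 1 is DP-AggZO [7] with full batches and an averaged output. The average can be rebuilt from the random seeds and the released scalars.

> **Algorithm 1: DP-AggZO with averaging**
>
> Set $\theta_0=0$. For $t=0,\dots,T-1$:
>
> 1. Draw $z_1,\dots,z_K\sim\mathcal N(0,I_d)$ and $v\sim\mathcal N(0,\nu^2c^2I_K)$ independently.
> 2. Compute $\Delta_{ij}=\big(f_i(\theta_t+\phi z_j)-f_i(\theta_t-\phi z_j)\big)/(2\phi)$ for all $i,j$.
> 3. Clip the vector $\frac1K(\Delta_{i1},\dots,\Delta_{iK})$ to norm $c$, obtaining $\hat\Delta_i$.
> 4. Set $\theta_{t+1}=\theta_t-\frac\eta n\sum_j\big(\sum_i\hat\Delta_{ij}+v_j\big)z_j$.
>
> Output $\bar\theta=\frac1T\sum_{t<T}\theta_t$.

Given $G,R,\rho>0$, a failure probability $\beta\in(0,1)$ and a number $k\ge\log(8/\beta)$, let $T=\lceil N^2/k\rceil$. Let $K$ be the least positive integer with $K\ge2k\log(8nKT/\beta)$, and set

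$$c=\frac{2G}{\sqrt K},\qquad \nu=\sqrt{\frac{2T}\rho},\qquad \eta=\frac{RN}{144\,G\sqrt k\,T},\qquad 0<\phi\le\frac{R\sqrt k}{N\sqrt d}.\tag{2}$$

Each step has sensitivity $2c$, so the algorithm is $\rho$-zCDP on all inputs. It evaluates $2KT=O\big((N^2+k)\log(nkT/\beta)\big)$ models. The dimension $d$ affects only $\phi$.

### 5.2 Analysis

**Theorem 2 (Necessity).** *Let $\mathcal D$ be any dataset and $\mathcal S$ any target. Suppose that $\mathcal A$ reaches $\mathcal S$ in unknown orientation.*

*(a) If some distribution $P_0$ satisfies $\mathrm{KL}(\mathcal A(\mathcal D^U)\,\|\,P_0)\le I$ for all $U$, then $m(\mathcal S)\le C(1+I)$. In particular, $m(\mathcal S)\le C(1+n^2\rho)$ under $\rho$-zCDP.*

*(b) If $\mathcal A$ is forward-only with $Q$ evaluations, private or not, then $m(\mathcal S)\le Q+1$.*

Part (a) covers pure $\varepsilon$-DP with $I=n\varepsilon$. It also covers $T$ steps of DPSGD with Poisson rate $q$ and noise multiplier $\nu$. Comparing with the run on zero gradients, the chain rule and convexity of KL give $I=T(q^2n^2+qn)/(2\nu^2)$.

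**Lemma 2 (Convergence of DP-AggZO).** *Let all losses be convex and $G$-Lipschitz. Run Algorithm 1 with the parameters of Section 5.1, and let $\sigma=R/(6\sqrt k)$. If $\mathbb E\operatorname{dist}(\sigma Z,\mathcal S_\ell)\le3R$, then with probability at least $1-\beta$,*

$$F(\bar\theta)\le\ell+C\,GR\sqrt k/N.$$

Lemmas 1 and 2 together give the following.

**Theorem 3 (Sufficiency).** *Let all losses be convex and $G$-Lipschitz, and let $\ell<F(0)$ with $\mathcal S_\ell$ nonempty. Put $R=\operatorname{dist}(0,\mathcal S_\ell)$ and $k=m(\mathcal S_\ell)+\log(8/\beta)$. Then with probability at least $1-\beta$, Algorithm 1 satisfies*

$$F(\bar\theta)\le\ell+C\,\frac{GR\sqrt{m(\mathcal S_\ell)+\log(8/\beta)}}{n\sqrt\rho}.$$

The tuning uses $G$, $R$ and $m(\mathcal S_\ell)$, none of which changes under rotation. It takes $K$ to be the intrinsic dimension, up to logarithms. Joint clipping is what allows $c\sqrt K=2G$, so that no clipping logarithm enters the error.

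Substituting Theorem 2 into Theorem 3 gives the equivalence.

**Corollary 1.** *In the setting of Theorem 3, let $0<\alpha\le GR$. Suppose that $\mathcal S_\ell$ is reached in unknown orientation by one of the following:*

- *a $\rho_0$-zCDP algorithm, in which case put $M=1+n^2\rho_0$;*
- *a forward-only algorithm with $Q$ evaluations, in which case put $M=1+Q$.*

*Then Algorithm 1, suitably tuned, outputs a point of $\mathcal S_{\ell+\alpha}$ with probability at least $0.9$. It is $\rho$-zCDP with $n^2\rho=O(M(GR/\alpha)^2)$, and it evaluates $\tilde O(M(GR/\alpha)^2)$ models. The hidden factors do not depend on $d$.*

**Tightness.** Theorem 2(a) has the right order. Let every record be $G\|P\theta-a\|$, where $P$ is an orthogonal projection of rank $r$ and $Pa=a\ne0$. The level $0$ has intrinsic dimension at most $r$, so Theorem 3 reaches the level $G\|a\|/2$ with $n^2\rho=O(r)$. A random $j$-dimensional subspace of the range of $P$ captures a fraction $j/r$ of $\|a\|^2$ on average. By Markov's inequality, that level has intrinsic dimension at least $3r/8$.

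## 6 Optimality on Classes of Losses

Theorem 2(a) has no analogue for every instance under $(\varepsilon,\delta)$-DP. When all records are identical, such an algorithm can release the common record. For classes of losses, however, we obtain a tight result.

**Definition 3.** A class $\mathcal H$ of convex $G$-Lipschitz functions on $\mathbb R^d$ is *symmetric* if it contains all $G$-Lipschitz linear functions and is closed under $f\mapsto f(U\cdot+b)$, for orthogonal $U$ and $b\in\mathbb R^d$. With $u$ uniform on the unit sphere, its *sharpness* is

$$\omega(\sigma)=\sup_{f\in\mathcal H}\ \mathbb Ef(\sigma\sqrt d\,u)-f(0).$$

Fix $R>0$. The *excess loss* of an output $\hat\theta\in\mathbb R^d$ is $F(\hat\theta)-\min_{\|\theta\|\le R}F(\theta)$. The output need not lie in the ball.

**Theorem 4 (Minimax rate).** *Let $\mathcal H$ be symmetric, $n\ge2$, $0<\varepsilon\le1$ and $0<\delta\le n^{-4}$. Put $L=\log(1/\delta)$, $N=n\varepsilon/(3\sqrt L)$, and*

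$$m_0=\inf\Big\{m\ge1:\ \omega\Big(\frac R{\sqrt m}\Big)\le\frac{GR\sqrt m}N\Big\},\qquad m^*=\min\{m_0,d,N^2\},\qquad \alpha^*=\frac{GR\sqrt{m^*}}N.$$

*(a) Algorithm 1, with data-independent parameters, is $(\varepsilon,\delta)$-DP and has excess loss at most $C\alpha^*$ with probability at least $0.9$ on every dataset in $\mathcal H^n$.*

*(b) There is an absolute constant $C_0$ such that the following holds if $m^*\ge C_0L$. Every $(\varepsilon,\delta)$-DP algorithm has excess loss at least $\alpha^*/C$ with probability at least $1/2$ on some dataset in $\mathcal H^n$.*

If $m^*<C_0L$, then $\alpha^*=O(GRL/(n\varepsilon))$ already. Table 1 evaluates the rate for three classes.

**Table 1.** Rates up to constants, for $d$ sufficiently large and $C_0L\le m_0\le N^2$.

| Convex $G$-Lipschitz losses that… | $\omega(\sigma)$, for $\sigma\le R$ | Minimax excess loss |
|---|---|---|
| each depend on $r$ linear features | $G\sigma\sqrt r$ | $GR\,r^{1/4}/\sqrt N$ |
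| are maxima of $J\ge2$ affine functions | $G\sigma\sqrt{\log J}$ | $GR\,(\log J)^{1/4}/\sqrt N$ |
| are smooth, with Hessian trace at most $\tau$ | $\tau\sigma^2$ | $\tau^{1/3}(GR^2/N)^{2/3}$ |

The sharpness is attained, up to constants, by the norm of $r$ coordinates, the maximum of $J$ coordinates, and a radial Huber function. The last row is the per-record form of the trace bound used in [7, 31].

## 7 Related Work

**Dimension-free private optimization.** Such rates are known for generalized linear models [6, 18, 28], under restricted Lipschitz continuity [23], and under a Hessian trace bound [24]. The case $r=1$ of Table 1 agrees with the tight rate of [6], which also uses random projections. Low intrinsic dimension has been suggested as the reason private fine-tuning works [30]. These works treat particular structures. We give a necessary condition for each instance and the optimal rate for each symmetric class.

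**DP zeroth-order methods.** The analyses in [7, 31] allow nonconvex losses but assume low effective rank. Gopi, Lee and Liu [15] attain the worst-case convex rate, with $\sqrt d$, from loss values alone; see also [17]. Their sampler uses fewer per-record evaluations than Algorithm 1. Gollapudi et al. [13] study the bias of scalar clipping.

**Random subspaces.** Gordon [16] and Amelunxen et al. [5] determine when a random subspace meets a convex cone. Larsen et al. [20] apply Gordon's theorem to neural networks. Klartag and Regev [19] use hypercontractivity to show that high-dimensional random subspaces sample large subsets of the sphere. We know of no earlier form of Theorem 1 for arbitrary sets.

**Techniques.** The case split in Theorem 1 is a density-increment argument, in the spirit of [4]. The rotation argument for Theorem 2(b) is standard in matrix-vector lower bounds [9]. Separating an iterate from its noise follows [26], and private online learning treats accumulated noise as a single perturbation [2]. Theorem 4(b) uses fingerprinting [11], replication of records [29], and the principle that privacy prevents overfitting [12].

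## 8 Conclusion

In unknown orientation, a low intrinsic dimension is necessary for both zCDP and forward-only fine-tuning of any model. For convex Lipschitz losses it is also sufficient, and DP-AggZO achieves both goals at once.

Our upper bounds concern the empirical loss, with full batches and tuned parameters. They do not cover nonconvex networks. On a single instance, our upper and lower bounds on $n$ differ by a factor of order $GR/\alpha$. It also remains open how much a private learner gains from the coordinate structure of real models.

## A Appendix

### A.1 Additional Background

**(F1) Concentration [21].** Let $g$ be 1-Lipschitz and $Y=g(Z)-\mathbb Eg(Z)$. Then $\mathbb Ee^{sY}\le e^{s^2/2}$ for all real $s$. Hence $\Pr[Y\ge t]\le e^{-t^2/2}$ for $t\ge0$, and $\mathbb Ee^{Y^2/4}\le\sqrt2$. If $g(Z)\le x$ with probability at least $1/4$, then $\mathbb Eg(Z)\le x+2$. On the unit sphere, the tail bound is $e^{-(d-2)t^2/2}$.

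**(F2) Shifts.** If $\gamma(B)>0$, the map $v\mapsto\sqrt{\log(1/\gamma(B+v))}$ is 1-Lipschitz. This follows by optimizing Hölder's inequality $\gamma(B+v)\le\gamma(B)^{1-1/q}e^{(q-1)\|v\|^2/2}$ over $q>1$.

**(F3) Hypercontractivity [27].** Let $P_tf(x)=\mathbb Ef(tx+\sqrt{1-t^2}Z)$. These operators are self-adjoint in $L^2(\gamma)$, with $P_sP_t=P_{st}$ and $\|P_tf\|_2\le\|f\|_{1+t^2}$. The Hermite expansion gives $\langle f,P_tf\rangle\le\langle f,P_{|t|}f\rangle$.

**(F4) Gordon's inequality [16].** Let $V$ be a nonempty compact set of unit vectors, $g(z)=\max_{v\in V}\langle v,z\rangle$, and $\Gamma$ a $d\times m$ standard Gaussian matrix. Then $\mathbb E\min_{\|w\|=1}g(\Gamma w)\ge\mathbb Eg(Z)-\sqrt m$.

**(F5) Convex functions.** If $X$ is log-concave and $g$ is convex and integrable, then $\Pr[g(X)\le\mathbb Eg(X)]\ge1/e$. Indeed, the distribution function $H$ of $g(X)$ is log-concave by Prékopa's theorem, and $H(g(X))$ stochastically dominates a uniform variable. Thus $\log H(\mathbb Eg(X))\ge\mathbb E\log H(g(X))\ge-1$.

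Write $X\preceq Y$ if $\mathbb E\Phi(X)\le\mathbb E\Phi(Y)$ for every convex $\Phi$.

**Lemma 3.** *Let $a,b>0$.*

1. *If $0\le s\le b$, then $sZ\preceq bZ$.*
2. *If $X\preceq aZ$ and $Y\preceq bZ$, then $X+Y\preceq(a+b)Z$, under any dependence.*
3. *If each $X_t\preceq aZ$ conditionally on the past, then $X_1+\dots+X_T\preceq a\sqrt T\,Z$.*
4. *If $|h|\le a$ and $X=h(Z)Z$, then $X-\mathbb EX\preceq2aZ$.*

*Proof.* For the first claim, $s\mapsto\mathbb E\Phi(sZ)$ is even and convex. For the second, $X+Y$ is a convex combination of $\frac{a+b}aX$ and $\frac{a+b}bY$. For the third, replace $X_T,X_{T-1},\dots$ in turn by independent Gaussians.

For the last, let $X'$ be an independent copy of $X$ and $\epsilon$ an independent random sign. Then $\mathbb E\Phi(X-\mathbb EX)\le\mathbb E\Phi(\epsilon(X-X'))\le\mathbb E\Phi(2\epsilon X)$. For fixed $z$, the function $s\mapsto\mathbb E\Phi(2\epsilon sz)$ is even and convex, so we may replace $h(z)$ by $a$. ∎

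### A.2 Analyses

#### Proof of Theorem 1

Let $\chi(\mu)=\mu+1-\sqrt\mu$. On $[1,\infty)$ it is increasing and lies between $(\mu+1)/2$ and $\mu$. We prove by induction on $\lceil\mu\rceil$ that $\gamma(A)\ge e^{-\mu}$ implies $\mathbb E\tau_A\le C\chi(\mu)$, for all $\mu\ge1$.

Fix a large absolute constant $\mu_0$. If $\gamma(A)\ge e^{-\mu_0}$, waiting for some $Z_j\in A$ gives $\mathbb E\tau_A\le e^{\mu_0}$. We may therefore assume $p:=\gamma(A)=e^{-\mu}$ with $\mu>\mu_0$.

Write $Z=\frac12X+\frac{\sqrt3}2Y$, with $X,Y$ independent standard Gaussians. Define

$$A_x=\{y:\tfrac12x+\tfrac{\sqrt3}2y\in A\},\qquad h(x)=\gamma(A_x)=P_{1/2}\mathbf 1_A(x),\qquad \lambda(x)=\log(h(x)/p).$$

The function $\lambda$ is continuous. Given $Z\in A$, the vector $X$ has density $e^\lambda$ with respect to $\gamma$.

**Case 1: $\Pr[\lambda(X)>\sqrt\mu\mid Z\in A]\ge1/2$.** By (F3),

$$\mathbb E[e^{\lambda(X)}\mid Z\in A]=\|h\|_2^2/p^2\le p^{8/5-2}=e^{0.4\mu}.$$

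So $\lambda(X)>\mu/2$ has conditional probability at most $e^{-0.1\mu}\le1/4$. By pigeonhole, there is $j\in[\sqrt\mu,\mu/2]$ such that $j\le\lambda(X)\le j+1$ has conditional probability at least $1/(4\mu)$. The closed set $B=\{\lambda\ge j\}$ then satisfies $\gamma(B)\ge e^{-j-u}$, where $u=\log(4e\mu)$.

At the stopping time $\tau_B$, measurably select a unit combination $x\in B$. Then $A_x$ is closed and $\gamma(A_x)\ge e^{-(\mu-j)}$. Use the subsequent Gaussians to find a unit combination $y\in A_x$. The point $\frac12x+\frac{\sqrt3}2y\in A$ is a unit combination of all the vectors used.

Both $j+u$ and $\mu-j$ lie in $[1,\mu-1]$, so induction gives

$$\mathbb E\tau_A\le C\big(\chi(j+u)+\chi(\mu-j)\big).$$

Since $j\le\mu/2$, we have $\sqrt\mu-\sqrt{\mu-j}\le\sqrt j/2$. Therefore

$$\chi(j+u)+\chi(\mu-j)-\chi(\mu)\le u+1-\sqrt j/2\le\log(4e\mu)+1-\mu^{1/4}/2\le0.$$

**Case 2: $\Pr[\lambda(X)\le\sqrt\mu\mid Z\in A]>1/2$.** Let

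$$A'=\{z\in A:\Pr[\lambda(X)\le\sqrt\mu\mid Z=z]\ge1/4\}.$$

Averaging gives $\gamma(A')\ge p/3$.

By (F2), $D(x)=\sqrt\mu-\sqrt{\log(1/h(x))}$ is 1-Lipschitz. We have $\lambda=2\sqrt\mu D-D^2\le2\sqrt\mu D$. Moreover $\lambda\le\sqrt\mu$ implies $D\le\sqrt\mu-\sqrt{\mu-\sqrt\mu}\le1$.

Given $Z=z$, the vector $X$ is Gaussian with covariance $\frac34I$. For $z\in A'$, (F1) gives $\mathbb E[D(X)\mid Z=z]\le3$, and hence

$$\mathbb E[e^{s\lambda(X)}\mid Z=z]\le\exp(6s\sqrt\mu+2s^2\mu)\qquad(s\ge0).$$

Let $f=\mathbf 1_{A'}/\gamma(A')$ and $g=P_{1/2}f$. Then $g\le3e^\lambda$, and $g$ is the density of $X$ given $Z\in A'$. Thus for $0\le s\le1$,

$$1\le\int g^{1+s}\,d\gamma\le3\exp(6s\sqrt\mu+2s^2\mu).$$

For $0\le t\le1/4$, take $s=4t$. By (F3),

$$\langle f,P_tf\rangle=\|P_{\sqrt s}\,g\|_2^2\le\|g\|_{1+s}^2\le9\exp(48t\sqrt\mu+64t^2\mu)\le9e\cdot e^{640\mu t^2}.$$

The last bound also holds for $t>1/4$, since $\|f\|_2^2\le3e^\mu$. By (F3) it holds for negative $t$ as well.

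Let $k=\lceil2560\mu\rceil$ and $V=\mathbb E_wf(\sum_{j\le k}w_jZ_j)$, with $w$ uniform on the unit sphere of $\mathbb R^k$. Then $\mathbb EV=1$ and $\mathbb EV^2=\mathbb E_t\langle f,P_tf\rangle$, where $t$ is the inner product of two independent uniform unit vectors. The even moments of $t$ are at most those of $\mathcal N(0,1/k)$, so $\mathbb Ee^{kt^2/4}\le\sqrt2$.

Hence $\mathbb EV^2\le9e\sqrt2<35$, and $\Pr[V>0]\ge1/35$. When $V>0$, some unit combination lies in $A$. Repeating on independent blocks gives $\mathbb E\tau_A\le35k\le C\chi(\mu)$. ∎

#### Proof of Theorem 2

Assume $0\notin\mathcal S$, since otherwise $m(\mathcal S)=0$.

**(a)** Let $\mathcal K=\{ty:t>0,\ y\in\mathcal S\}$ and $p=\gamma(\mathcal K)$. This set is analytic, hence measurable. If $\hat\theta\sim P_0$ is independent of $U$, then $U^\top\hat\theta$ is zero or has a uniform direction. It therefore lies in $\mathcal S$ with probability at most $p$.

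Under the true joint law of $(U,\hat\theta)$, this event has probability at least $1/2$. The KL divergence between the two joint laws is at most $I$. Data processing gives $I\ge\frac12\log(1/p)-\log2$, that is, $p\ge e^{-2I}/4$.

Choose a compact $A\subseteq\mathcal K$ with $\gamma(A)\ge p/2$. By Theorem 1 and Markov's inequality, the span of $C(1+I)$ Gaussian vectors meets $A$ with probability at least $1/2$. A subspace that meets $\mathcal K$ also meets $\mathcal S$.

**(b)** Since $m(\mathcal S)\le d$, assume $Q+1\le d$. Fix the algorithm's randomness. For each query $\theta$, reveal the whole vector $U^\top\theta$, which determines all the losses.

Apply Gram–Schmidt to the $Q$ queries and then the output, adding an arbitrary new direction whenever a vector is linearly dependent. This gives orthonormal $e_1,\dots,e_{Q+1}$, where $e_j$ is determined by $U^\top e_1,\dots,U^\top e_{j-1}$.

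By induction, given these earlier vectors, $U$ is uniform among the orthogonal matrices consistent with them. So $U^\top e_j$ is a uniform unit vector in their orthogonal complement. The span of all the $U^\top e_j$ is thus a uniformly random subspace of dimension $Q+1$. It contains $U^\top\hat\theta$, so it meets $\mathcal S$ with probability at least $1/2$. ∎

#### Proof of Lemma 1

Let $m=m(\mathcal S)\ge1$, and let $y_0$ be the point of $\mathcal S$ nearest to the origin. Then $\|y_0\|=R$ and $\langle y,y_0\rangle\ge R^2$ for all $y\in\mathcal S$.

Let $V$ be the set of unit vectors $v$ with $\langle v,y\rangle\le0$ for all $y\in\mathcal S$. It contains $-y_0/R$. Define $g$ and $\Gamma$ as in (F4). By duality for convex cones, the distance from $z$ to $\{ty:t>0,\ y\in\mathcal S\}$ equals $\max\{g(z),0\}$.

With probability at least $1/2$, the range of $\Gamma$ meets $\mathcal S$, and then $\min_{\|w\|=1}g(\Gamma w)\le0$. This minimum is 1-Lipschitz in $\Gamma$. So (F1) and (F4) give $\mathbb Eg(Z)\le\sqrt m+2$.

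With probability at least $1/2-e^{-2}>1/4$, both $g(Z)\le\sqrt m+4$ and $\langle Z,y_0\rangle\le0$ hold. In that case there are $t>0$ and $y\in\mathcal S$ with $\|Z-ty\|\le6\sqrt m$, and

$$tR\le\langle ty-Z,\,y_0/R\rangle\le6\sqrt m.$$

Hence $\sigma t\le1$. The point $\sigma ty+(1-\sigma t)y_0$ lies in $\mathcal S$ and is within $6\sigma\sqrt m+R\le2R$ of $\sigma Z$. By (F1), $\mathbb E\operatorname{dist}(\sigma Z,\mathcal S)\le2R+2\sigma\le3R$. ∎

#### Proof of Lemma 2

Let $F_\phi=\mathbb EF(\cdot+\phi Z)$, $g_t=\nabla F_\phi(\theta_t)$ and $\ell'=\ell+G\phi\sqrt d$. The function $F_\phi$ is convex and $G$-Lipschitz, with $F\le F_\phi$ everywhere and $F_\phi\le\ell'$ on $\mathcal S_\ell$. From (2), $\eta G\sqrt T\le R/144$.

Put $\Lambda^2=2\log(8nKT/\beta)$, so that $K\ge k\Lambda^2$. Write $\mathbb E_t$ for expectation given the history before step $t$.

**Step 1: the noise in one update.** Each $\Delta_{ij}$ is an odd $G$-Lipschitz function of $z_j$. By (F1),

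$$\Pr\Big[\sum_j\Delta_{ij}^2>4KG^2\Big]\le2^{K/2}e^{-K}\le e^{-K/2}.$$

This bounds the probability that record $i$ is clipped. The same bound applies to the event $\|v\|>4G\nu$.

The average $\Delta_j=\frac1n\sum_i\Delta_{ij}$ is also odd and $G$-Lipschitz. Gaussian integration by parts gives $\mathbb E_t[\Delta_jz_j]=g_t$. By a union bound, with probability at least $1-\beta/2$ every step has no clipping, $\|v\|\le4G\nu$, and $|\Delta_j|\le\Lambda G$ for all $j$. Call this event $\mathcal E$.

Let $\bar\Delta_j$ be $\Delta_j$ truncated to $[-\Lambda G,\Lambda G]$. On every outcome, define

$$\xi_t=-\frac\eta K\sum_j\big(\bar\Delta_jz_j-\mathbb E_t[\bar\Delta_jz_j]\big)-\frac\eta n\mathbf 1\{\|v\|\le4G\nu\}\sum_jv_jz_j,\qquad p_t=\eta\,\mathbb E_t[(\Delta_1-\bar\Delta_1)z_1].$$

On $\mathcal E$, we have $\theta_{t+1}=\theta_t-\eta g_t+\xi_t+p_t$.

Cauchy–Schwarz and the tail bound in (F1) give

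$$\|p_t\|\le\eta\big(\mathbb E_t(\Delta_1-\bar\Delta_1)^2\big)^{1/2}\le2\eta Ge^{-\Lambda^2/4}.$$

Thus $\sum_t\|p_t\|\le\eta G\sqrt T\le R/144$.

Given $v$, the sum $\sum_jv_jz_j$ has the law of $\|v\|Z$. Also

$$\eta G\Big(\frac{2\Lambda}{\sqrt K}+\frac{4\nu}n\Big)\le\frac{8\eta G\sqrt T}N=\frac\sigma{3\sqrt T}.$$

Lemma 3 therefore shows that, conditionally on the past,

$$\xi_t\preceq\frac\sigma{3\sqrt T}Z.\tag{3}$$

**Step 2: two maximal inequalities.** Define

$$x_t=-\eta\sum_{s<t}g_s,\qquad W_t=\sum_{s<t}(\xi_s+p_s),\qquad X=\max_{1\le t\le T}\|x_t\|.$$

On $\mathcal E$, we have $\theta_t=x_t+W_t$.

By (3) and Lemma 3, $\pm3\sum_{s<T}\xi_s\preceq\sigma Z$. For $a>0$, the function $\exp(a\operatorname{dist}(\cdot,\mathcal S_\ell))$ is convex. Apply Doob's inequality to it, with $a=R/\sigma^2$, and use (F1). Except with probability $2e^{-R^2/(2\sigma^2)}\le\beta/4$, all the points $\pm3\sum_{s<t}\xi_s$ are within $4R$ of $\mathcal S_\ell$. By convexity of the distance,

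$$\operatorname{dist}(w,\mathcal S_\ell)\le5R\quad\text{for every }w\in\operatorname{conv}\{\pm3W_t:t\le T\}.\tag{4}$$

The vector $x_{s+1}$ is determined before $\xi_s$ is drawn. By (3), for any $a>0$,

$$\exp\Big(\sum_{s<t}\Big[a\langle x_{s+1},\xi_s\rangle-\frac{a^2\sigma^2}{18T}\|x_{s+1}\|^2\Big]\Big)$$

is a supermartingale. Take $a=k/R^2$. Except with probability $e^{-k}\le\beta/8$, we get $\sum_{s<t}\langle x_{s+1},\xi_s\rangle\le X^2/648+R^2$ for all $t\le T$. Then

$$\sum_{s<t}\langle x_{s+1},\xi_s+p_s\rangle+\tfrac12\eta^2G^2T\le E:=\frac{X^2}{100}+2R^2.\tag{5}$$

From now on assume $\mathcal E$, (4) and (5). Together they have probability at least $1-\beta$.

**Step 3: choosing the comparator.** We use the identities

$$\eta\langle g_s,x_s\rangle=\tfrac12\big(\|x_s\|^2-\|x_{s+1}\|^2+\eta^2\|g_s\|^2\big),\qquad \eta\sum_{s<t}\langle g_s,W_s-W_t\rangle=\sum_{s<t}\langle x_{s+1},\xi_s+p_s\rangle.$$

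With convexity and (5), they give, simultaneously for all $y\in\mathbb R^d$ and $t\le T$,

$$\eta\sum_{s<t}\big(F_\phi(\theta_s)-F_\phi(y)\big)\le\langle x_t,y-W_t\rangle-\tfrac12\|x_t\|^2+E.\tag{6}$$

Let $A_t=\eta\sum_{s<t}(F_\phi(\theta_s)-\ell')$, and choose $\tau$ with $\|x_\tau\|=X$. Apply (6) at time $\tau$, with $y\in\mathcal S_\ell$ nearest to $W_\tau$. By (4),

$$A_\tau\le5RX-\tfrac12X^2+E.$$

A second comparator removes the dependence on $X$. Let

$$q=\frac\tau{2T}\le\frac12,\qquad w=\frac1{1-q}\Big(W_T-\frac1{2T}\sum_{s<\tau}W_s\Big).$$

The absolute values of the coefficients of $w$ sum to $(1+q)/(1-q)\le3$. So (4) gives $y_1\in\mathcal S_\ell$ with $\|y_1-w\|\le5R$. Put

$$y=(1-q)y_1+\frac1{2T}\sum_{s<\tau}\theta_s.$$

Convexity gives $\eta T(F_\phi(y)-\ell')\le A_\tau/2$. Also $y-W_T=(1-q)(y_1-w)+\frac1{2T}\sum_{s<\tau}x_s$ has norm at most $5R+X/2$.

At time $T$, the right side of (6) is at most $\frac12\|y-W_T\|^2+E$. Therefore

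$$A_T\le\tfrac12A_\tau+\tfrac12(5R+X/2)^2+E\le5RX-0.11X^2+15.5R^2\le73R^2.$$

By Jensen's inequality, $F(\bar\theta)\le\ell'+73R^2/(\eta T)$. Substituting (2) completes the proof. ∎

#### Proof of Theorem 4(a)

Take $\rho=\varepsilon^2/(9L)$. Then $n\sqrt\rho=N$, and $\rho$-zCDP implies $(\varepsilon,\delta)$-DP. Let $\theta^*$ minimize $F$ on the ball.

If $m^*=N^2$, take $\eta=0$. The output is the origin, whose excess loss is at most $GR=\alpha^*$. Otherwise $m^*\ge1$. Set $\beta=0.1$, $k=m^*+\log80$ and $\sigma=R/(6\sqrt k)$. We check the hypothesis of Lemma 2 for $\ell=F(\theta^*)+\alpha^*$.

If $m^*=d$, then $\mathbb E\operatorname{dist}(\sigma Z,\mathcal S_\ell)\le R+\sigma\sqrt d\le3R$.

Suppose $m^*=m_0$. The function $\omega$ is continuous, so $\omega(R/\sqrt{m_0})\le\alpha^*$. Condition on $\|Z\|\le2\sqrt d$, which has probability at least $3/4$. Spherical means of a convex function increase with the radius, and $\mathcal H$ is closed under translations. So the conditional mean of $F(\theta^*+\sigma Z)$ is at most $\ell$.

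By (F5), $\theta^*+\sigma Z\in\mathcal S_\ell$ with probability at least $3/(4e)>1/4$. Then (F1) gives $\mathbb E\operatorname{dist}(\sigma Z,\mathcal S_\ell)\le R+2\sigma\le3R$. Lemma 2 now applies in both cases. ∎

#### Proof of Theorem 4(b)

The hard dataset has two parts. Linear records reward movement in a hidden direction, which a private algorithm can obtain only by outputting a vector of large norm. Randomly rotated sharp records penalize that norm.

**Parameters.** Let $\kappa=10^{-4}$, and define

$$b=\Big\lfloor\frac L{2\varepsilon}\Big\rfloor,\qquad h=\Big\lfloor\frac\kappa{24}\sqrt{\frac{m^*}L}\Big\rfloor,\qquad a=\frac{bhGR}{6n},\qquad r_0=\frac{R\sqrt d}{24h\sqrt L}.$$

We have $C_0L\le m^*\le\min\{d,N^2\}$. By choosing $C_0$ large, we may assume that $h$, $d$ and $n$ exceed any fixed constant. Substitution gives

$$b\ge\log n,\qquad bh\le\frac n2,\qquad\frac{\kappa\alpha^*}{3456}\le a\le\frac{\kappa\alpha^*}{864},\qquad r_0\ge\frac R\kappa\sqrt{\frac d{m^*}}.$$

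Since $1<m^*\le m_0$, continuity gives $\omega(R/\sqrt{m^*})\ge\alpha^*$. Choose $f\in\mathcal H$ attaining at least half of this supremum. With $u$ uniform on the unit sphere, put

$$\psi(\theta)=f(\theta)+f(-\theta)-2f(0),\qquad\Psi(r)=\mathbb E\psi(ru).$$

Both functions are nonnegative, convex, $2G$-Lipschitz and zero at the origin. Also $\Psi(r_0)\ge\alpha^*$.

Let $r$ be the largest radius in $[0,r_0]$ with $\Psi(r)\le na$. Then

$$r\ge\min\Big\{r_0,\frac{na}{2G}\Big\}\ge\frac R\kappa,\qquad \Psi(r)\ge\min\{\alpha^*,na\}\ge1000a.$$

Let $J=\lceil120na/\Psi(r)\rceil$. Then $J\le n/4$ and $J\Psi(r)\le121na$.

**The dataset.** Draw independent standard Gaussian vectors $w,\xi_1,\dots,\xi_h$ and independent uniform orthogonal matrices $U_1,\dots,U_J$. Put $x_i=w+\xi_i$ and $S=\sum_ix_i$. The dataset contains:

- for each $i$, $b$ copies of $-G\langle x_i,\cdot\rangle/(3\sqrt d)$, replaced by zero losses if $\|x_i\|>3\sqrt d$;
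- for each $j$, the pair $f(U_j\cdot)$ and $f(-U_j\cdot)$;
- zero losses in the remaining positions.

All of these belong to $\mathcal H$. Since $h\le\sqrt d$ and $d$ is large, with probability at least $0.99$ no replacement occurs and $\|S\|\ge h\sqrt d/2$. On this event, $F-F(0)=F_1+F_2$, where

$$F_1(\theta)=-\frac{bG}{3n\sqrt d}\langle S,\theta\rangle,\qquad F_2(\theta)=\frac1n\sum_j\psi(U_j\theta).$$

**A good solution exists.** Let $\theta^*=RS/\|S\|$. On the event above, $F_1(\theta^*)\le-a$. The point $\theta^*$ is independent of the $U_j$, so convexity of $\Psi$ gives

$$\mathbb EF_2(\theta^*)=J\Psi(R)/n\le\kappa J\Psi(r)/n\le121\kappa a.$$

By Markov's inequality, $F_2(\theta^*)\le a/4$ with probability at least $0.95$.

**A private output has little correlation with $S$.** Let $\hat\theta$ be the output and $\hat u$ its direction. Take a fixed unit vector if $\hat\theta=0$.

If $\xi_i$ is resampled in the input, the output becomes independent of the original $\xi_i$. This changes at most $b$ records. So (1) gives

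$$\Pr\big[\langle\hat u,\xi_i\rangle>\sqrt{2L}\big]\le\delta^{-1/2}(\delta+b\delta)\le2b\sqrt\delta.$$

The union of these events has probability at most $1/n$.

Condition on all the $x_i$, all the $U_j$ and the algorithm's randomness. Then $w\sim\mathcal N(S/(h+1),I/(h+1))$, so $\zeta=\sqrt{h+1}\,\langle\hat u,w-S/(h+1)\rangle$ is standard normal. Rearranging gives

$$\frac{\langle\hat u,S\rangle}{h+1}=\sum_i\langle\hat u,\xi_i\rangle+\frac{h\zeta}{\sqrt{h+1}}.$$

With probability at least $1-1/n-\delta\ge0.99$, it follows that $\langle\hat u,S\rangle\le6h^2\sqrt L$. Hence

$$F_1(\hat\theta)\ge-\frac{a\|\hat\theta\|}{2r_0}.\tag{7}$$

**A private output cannot avoid the sharp records.** Put

$$Y_j=\min\Big\{1,\frac{\psi(rU_j\hat u)}{2na}\Big\},\qquad y=\mathbb E\min\Big\{1,\frac{\psi(ru)}{2na}\Big\}.$$

Let $s=GR/6$, so that $na=bhs$. Since $r\le R\sqrt d/24$, concentration on the sphere gives $\Pr[\psi(ru)>\Psi(r)+t]\le e^{-t^2/(2s^2)}$. Using $\Psi(r)\le na$ and $b\ge\log n$,

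$$\mathbb E(\psi(ru)-2na)_+\le s\,e^{-(bh)^2/2}\le a.$$

Thus $y\ge(\Psi(r)-a)/(2na)\ge\Psi(r)/(4na)$, and $Jy\ge30$.

Let $H_j=\prod_{i\le j}(1-Y_i)$, with $H_0=1$. Resample $U_j$ in the input, which changes two records, but evaluate $H_{j-1}Y_j$ with the original matrices. In this modified experiment, $H_{j-1}$ has its original law. The original $U_j$ is independent of the output and of the other matrices, so the product has mean $y\,\mathbb EH_{j-1}$. By (1), in the true experiment,

$$\mathbb E[H_{j-1}Y_j]\ge e^{-2}y\,\mathbb EH_{j-1}-2\delta.$$

Iterating gives $\mathbb EH_J\le\exp(-30/e^2)+2J\delta\le0.02$.

If $F_2(r\hat u)<a$, then $\sum_jY_j<1/2$ and $H_J>1/2$. So with probability at least $0.96$,

$$F_2(r\hat u)\ge a.\tag{8}$$

**Conclusion.** All the events above hold together with probability more than $1/2$. On their intersection, $F(\theta^*)-F(0)\le-3a/4$.

- If $\|\hat\theta\|\le r_0$, then (7) and $F_2\ge0$ give $F(\hat\theta)-F(0)\ge-a/2$.
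- If $\|\hat\theta\|>r_0\ge r$, then (8) and convexity give $F_2(\hat\theta)\ge a\|\hat\theta\|/r_0$. With (7), this gives $F(\hat\theta)-F(0)\ge0$.

In both cases the excess loss is at least $a/4\ge\alpha^*/C$. By averaging, some fixed dataset in $\mathcal H^n$ forces this excess loss with probability at least $1/2$. ∎
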